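\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gam}{\mathcal{G}}
\newcommand{\Nat}{\mathcal{E}}
\newcommand{\Airr}{\mathcal{A}^{irr}_G}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\posi}{posi}
\DeclareMathOperator{\marg}{marg}

\title[Credal nets with cycles and logical constraints]{Credal nets under
epistemic irrelevance with cycles and logical constraints}
\author{Claude}
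\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the local models of a credal net and a collection of
epistemic irrelevance assessments can always be combined into a coherent
global model. De Bock and De Cooman proved that they can if the graph is
acyclic, the variables are logically independent, and only non-descendants
are judged irrelevant. We allow arbitrary events to be judged irrelevant to
a node and drop either of the other two assumptions. In both cases we give a
combinatorial condition that is necessary and sufficient, and we construct
the most conservative joint. We also extend the marginalisation theorem for
sub-networks to cyclic graphs. When both assumptions are dropped together,
the question becomes complete for the universal theory of the reals.
\end{abstract}

\maketitle

\section{Introduction}

Credal nets under epistemic irrelevance go back to Cozman~\cite{cozman2000}.
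For sets of desirable gambles, De Bock and De Cooman
\cite[Theorem~5]{debock2012} proved that any coherent local models on a
directed acyclic graph (DAG) have a smallest coherent joint that satisfies
the irrelevancies of the graph. They later showed that this joint
marginalises to the joints of sub-networks~\cite{debock2015}; see
Ref.~\cite{debock2017} for a survey and Ref.~\cite{debock2018} for two
variables with infinite state spaces. These results assume an acyclic graph
and logically independent variables. Cycles appear in Ref.~\cite{miranda2009}
for conditional lower previsions, and in Ref.~\cite{cozman2025} under
stochastic independence.

This paper replaces the hypotheses of the existence theorem by an exact
condition. We attach a number $\kappa$ to the structure of a net. It is at
most one whenever the graph is acyclic \emph{or} the variables are logically
independent. For $\kappa\leq1$, Theorem~\ref{theo:main} characterises the
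structures and assessments that have a joint for all local models.
Theorem~\ref{theo:subnet} carries the marginalisation theorem over to cyclic
nets. Theorem~\ref{theo:hard} shows that the bound on $\kappa$ is sharp:
immediately above it, the problem passes from polynomial time to
$\forall\reals$-complete. All state spaces are finite, and the proofs are
collected in Appendix~\ref{sec:app}.

\section{Sets of desirable gambles}

We recall only what is needed below, and refer to
Refs.~\cite{debock2012,walley2000} for the behavioural interpretation.

\subsection{Coherence.}
A \emph{gamble} on a non-empty finite set $\X$ is a map $\X\to\reals$. The
set of all gambles is $\Gam(\X)$, and $\Gam(\X)_{>0}$ consists of those with
$f\geq0$ and $f\neq0$, for which we write $f>0$. The indicator of an event
$B$ is $\ind{B}$. A set $\D\subseteq\Gam(\X)$ is \emph{coherent} if
\begin{enumerate}[label=D\arabic*.,leftmargin=*]
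\item it contains no gamble $f\leq0$;
\item it contains every gamble $f>0$;
\item it is closed under multiplication by positive reals;
\item it is closed under addition.
\end{enumerate}
Consequently, a non-zero gamble that dominates an element of $\D\cup\{0\}$
belongs to $\D$.

\subsection{Natural extension.}
Let $\posi(\A)$ be the set of non-empty finite linear combinations of
elements of $\A$ with positive coefficients, and let
$\Nat(\A)\coloneqq\posi(\A\cup\Gam(\X)_{>0})$. This set satisfies D2--D4 and
is included in every coherent superset of $\A$.

We call a probability mass function $p$ \emph{positive} if it vanishes
nowhere. With $E_p$ its expectation operator, the set $\{f:E_p(f)>0\}$ is
then coherent.

\section{Credal nets with cycles and logical constraints}

\subsection{Variables and contexts.}
Let $G$ be a non-empty finite set of nodes. Each node $s$ has a variable
$X_s$ with a non-empty finite state space $\X_s$, and
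$\X_S\coloneqq\prod_{s\in S}\X_s$ for $S\subseteq G$. The logically possible
\emph{configurations} form a non-empty set $\Omega\subseteq\X_G$, and events
are subsets of $\Omega$. The variables are \emph{logically independent} if
$\Omega=\X_G$.

For every node $s$ we are given a partition $\CC_s$ of $\Omega$ into
\emph{contexts}. These generalise the instantiations of the parents of $s$;
for precise models, the idea can be found in
Refs.~\cite{milch2005,witsenhausen1971}. We write $C_s(x)$ for the context of
$s$ that contains $x$, and
\[
\X_{s\rfloor C}\coloneqq\{x_s:x\in C\}
\]
for the values of $X_s$ that are possible in the context $C$. A choice of
\emph{local models} consists of a coherent set
$\D_{s\rfloor C}\subseteq\Gam(\X_{s\rfloor C})$ for every $s\in G$ and
$C\in\CC_s$.

\subsection{Epistemic irrelevance.}
Consider a set $\D_G\subseteq\Gam(\Omega)$, a context $C\in\CC_s$ and a
non-empty event $B\subseteq C$. For $f\in\Gam(\X_{s\rfloor C})$, the gamble
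$\ind{B}f(X_s)$ equals $f(x_s)$ at $x\in B$ and zero elsewhere. The model for
$X_s$ conditional on $B$ is
\[
\marg_s(\D_G\rfloor B)\coloneqq
\{f\in\Gam(\X_{s\rfloor C}):\ind{B}f(X_s)\in\D_G\}.
\]
The event $B$ is \emph{epistemically irrelevant} to $X_s$ in the context $C$
if this model equals $\marg_s(\D_G\rfloor C)$.

The events for which a subject makes this judgement form a family $\B_s$ of
\emph{assessed events}. Each is a non-empty subset of a context of $s$, and
by convention $\CC_s\subseteq\B_s$. Nothing else is required of them. We call
$(\Omega,(\CC_s)_{s\in G},(\B_s)_{s\in G})$ a \emph{net structure}.

\subsection{Directed graphs.}
Consider a directed graph on $G$, possibly cyclic, with parent sets
$P(s)\subseteq G\setminus\{s\}$. It \emph{carries} a net structure if
$C_s(x)$ depends only on $x_{P(s)}$, for every $s$. We write
$s\sqsubseteq t$ if $s=t$ or there is a directed path from $s$ to $t$. The
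non-descendants of $s$ form the set
$M(s)\coloneqq\{t\in G:s\not\sqsubseteq t\}$. The \emph{graphical
assessments} for $s$ are the non-empty events $C\cap H$, where $C\in\CC_s$
and the event $H$ depends only on $X_{M(s)}$.

\section{Constructing the most conservative joint}

\subsection{Defining properties of the joint.}
The four requirements of Ref.~\cite{debock2012} take the following form for a
set $\D_G\subseteq\Gam(\Omega)$.
\begin{enumerate}[label=G\arabic*.,leftmargin=*]
\item $\marg_s(\D_G\rfloor C)=\D_{s\rfloor C}$ for all $s\in G$ and
$C\in\CC_s$.
\item $\marg_s(\D_G\rfloor B)=\marg_s(\D_G\rfloor C)$ for all $s\in G$,
$C\in\CC_s$ and $B\in\B_s$ with $B\subseteq C$.
\item $\D_G$ is coherent.
\item $\D_G$ is included in every set that satisfies G1--G3.
\end{enumerate}
We call a net structure \emph{universal} if G1--G3 can be satisfied for every
choice of local models. This is what allows local models to be elicited one
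at a time, without any global check.

Every set that satisfies G1 and G2 includes
\[
\Airr\coloneqq\{\ind{B}f(X_s):s\in G,\ C\in\CC_s,\ B\in\B_s,\
B\subseteq C,\ f\in\D_{s\rfloor C}\}.
\]
If it also satisfies G3, then it includes $\Nat(\Airr)$, which is therefore
our candidate for the joint.

\subsection{Conditions on the structure.}
The \emph{weight} of a net structure is the Kraft-type sum
\[
\kappa\coloneqq\sum_{x\in\Omega}\,\prod_{s\in G}
\frac{1}{\lvert\X_{s\rfloor C_s(x)}\rvert}.
\]
A node $s$ \emph{splits} two configurations $x$ and $y$ if $C_s(x)=C_s(y)$
and $x_s\neq y_s$. We consider two conditions.
\begin{enumerate}[label=S\arabic*.,leftmargin=*]
\item Any two distinct configurations are split by some node.
\item If $s$ is the only node that splits $x$ and $y$, then every
$B\in\B_s$ contains both of them or neither.
\end{enumerate}
Join two configurations whenever $s$ is the only node that splits them, and
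call the resulting connected components \emph{$s$-blocks}. Each $s$-block
lies within one context of $s$, and S2 says that every $B\in\B_s$ is a union
of $s$-blocks.

For $\Omega=\X_G$, condition S1 is known in the study of classical processes
without causal order. It is the pairwise exclusivity of Dourdent et
al.~\cite{dourdent2025,dourdent2026}, and it expresses the unique solvability
considered by Witsenhausen~\cite{witsenhausen1971} and by Baumeler and
Wolf~\cite{baumeler2016}. Sufficient conditions for stochastic independence
in such solvable systems are given in Ref.~\cite{heymann2021}. What we add is
the treatment of logical constraints through $\kappa$, the exact description
S2 of the admissible assessments, and the equivalence with the existence of
an imprecise joint.

Our main theorem assumes that $\kappa\leq1$. Either of the two classical
hypotheses guarantees this.

\begin{proposition}\label{prop:weight}
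Consider a net structure that is carried by a directed graph. If
$\Omega=\X_G$, then $\kappa=1$. If the graph is acyclic, then S1 holds and
$\kappa\leq1$.
\end{proposition}

\subsection{Constructing the joint.}
A \emph{losing family} consists of positive mass functions $p_{s\rfloor C}$
on the sets $\X_{s\rfloor C}$, together with gambles
$f_{s,B}\in\Gam(\X_{s\rfloor C})$ for $s\in G$ and $B\in\B_s$, where $C$ is
the context of $s$ that includes $B$. We require that the gambles are not all
zero, that every non-zero $f_{s,B}$ has positive expectation under
$p_{s\rfloor C}$, and that
\begin{equation}\label{eq:losing}
\sum_{s\in G}\sum_{B\in\B_s}\ind{B}f_{s,B}(X_s)\leq0.
\end{equation}
The next result isolates the argument of Ref.~\cite{debock2012}, whose
authors already remarked that it can be used with other assessments.

\begin{proposition}\label{prop:transfer}
A net structure is universal if and only if it has no losing family. In that
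case, $\Nat(\Airr)$ satisfies G1--G4 for every choice of local models.
\end{proposition}

On a DAG, losing families are ruled out by a Bayesian network. The following
substitute needs no ordering of the nodes.

\begin{proposition}\label{prop:product}
Assume that $\kappa=1$ and that S1 and S2 hold. For any mass functions
$p_{s\rfloor C}$ on the sets $\X_{s\rfloor C}$, positive or not,
\begin{equation}\label{eq:product}
p(x)\coloneqq\prod_{s\in G}p_{s\rfloor C_s(x)}(x_s)
\end{equation}
defines a mass function on $\Omega$. For all $B\in\B_s$ with
$B\subseteq C\in\CC_s$ and all $f\in\Gam(\X_{s\rfloor C})$,
\begin{equation}\label{eq:factor}
E_p(\ind{B}f(X_s))=p(B)E_{p_{s\rfloor C}}(f).
\end{equation}
\end{proposition}

In the other direction, any violation of these assumptions can be turned into
a sure loss.

\begin{proposition}\label{prop:loss}
Assume that $\kappa<1$, or that $\kappa=1$ and at least one of S1 and S2
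fails. Then there are local models for which $\posi(\Airr)$ contains a gamble
that is negative everywhere.
\end{proposition}

Together, these propositions yield our main result.

\begin{theorem}\label{theo:main}
Consider a net structure with $\kappa\leq1$. This covers every structure
carried by a DAG, under arbitrary logical constraints, and every structure
with logically independent variables carried by an arbitrary directed graph.
The structure is universal if and only if $\kappa=1$ and S1 and S2 hold. In
that case, for every choice of local models, $\D_G=\Nat(\Airr)$ is the unique
set that satisfies G1--G4. Otherwise, there are local models for which G1 and
G2 already lead to a sure loss.
\end{theorem}

In particular, when $\kappa=1$ and S1 holds, there is a largest collection of
assessments that keeps the structure universal: for each node $s$, all
non-empty unions of $s$-blocks within a context. Assessments that can be
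added separately can therefore also be added together.

\section{The scope of the main theorem}

\subsection{Acyclic nets.}
For a DAG, the conditions can be made explicit.

\begin{corollary}\label{cor:dag}
Consider a DAG, and let the contexts of each node $s$ be the non-empty events
$\{X_{P(s)}=x_{P(s)}\}$.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item With the graphical assessments, the structure is universal if and only
if for all $s\in G$, $x\in\Omega$ and $a\in\X_{s\rfloor C_s(x)}$, there is a
$y\in\Omega$ with $y_{M(s)}=x_{M(s)}$ and $y_s=a$.
\item Let $\Omega=\X_G$ and $\lvert\X_s\rvert\geq2$ for all $s$. With
arbitrary assessments, the structure is universal if and only if, for each
$s$, every $B\in\B_s$ depends only on $X_{M(s)}$.
\end{enumerate}
\end{corollary}

For $\Omega=\X_G$ we recover Theorem~5 of Ref.~\cite{debock2012}, since
$\Nat(\Airr)=\posi(\Airr)$ by Proposition~2 of that paper. Part~(i)
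identifies all logical constraints under which that theorem survives.
Part~(ii) shows that no event outside the graphical assessments can be judged
irrelevant to a node without losing universality.

\subsection{Cyclic nets.}
With coarser contexts, far more can be irrelevant than the graph suggests.

\begin{example}
We use a process of Tselentis and Baumeler~\cite{tselentis2023}. Each member
$s$ of a committee $G$ of size $n\geq3$ names a member, so $\X_s=G$ and
$\Omega=\X_G$. A member is \emph{elected} if all the others name her, and the
two contexts of $s$ record whether she is elected. Every node is then a
parent of every other node.

Condition S1 holds. Indeed, at most one member is elected in any
configuration. If no node splits $x\neq y$, then every node at which they
differ is elected in exactly one of them, so they differ at no more than two
nodes. They cannot differ at just one, because that node would split them. If
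they differ at $s$ and $t$, with $s$ elected in $x$ and $t$ in $y$, then they
also differ at any third node, a contradiction.

Now fix $s$ and a value $x_{G\setminus\{s\}}$ in which no $t\neq s$ is named
by all members outside $\{s,t\}$. Then
$B\coloneqq\{X_{G\setminus\{s\}}=x_{G\setminus\{s\}}\}$ is an $s$-block. To
see this, note that the context of every node is constant on $B$. Suppose
that only $s$ splits $x\in B$ and $y$, and take $y'\in B$ with $y'_s=y_s$. No
node splits $y$ and $y'$, so $y=y'\in B$.

These values make up a fraction of at least $1-(n-1)n^{2-n}$ of
$\X_{G\setminus\{s\}}$. By Theorem~\ref{theo:main}, all of them can be judged
irrelevant to $X_s$, for all $s$ at once, although $M(s)=\emptyset$.
\end{example}

The joint of a cyclic net also satisfies irrelevancies for sets of nodes.
Call a non-empty set $K\subseteq G$ \emph{closed} if
$s\sqsubseteq t\sqsubseteq s'$ and $s,s'\in K$ imply $t\in K$. Let
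\[
P(K)\coloneqq\Bigl(\bigcup_{s\in K}P(s)\Bigr)\setminus K
\quad\text{and}\quad
M(K)\coloneqq\bigcap_{s\in K}M(s).
\]
For closed $K$ we have $P(K)\subseteq M(K)$. If $\Omega=\X_G$, every value
$z\in\X_{P(K)}$ determines a \emph{sub-network} on $\X_K$. Its contexts for
$s\in K$ are the non-empty sections
$C^z\coloneqq\{u\in\X_K:(u,z)\in C\}$, $C\in\CC_s$, which are well defined
because $C$ depends only on $X_{K\cup P(K)}$. The local model in $C^z$ is
$\D_{s\rfloor C}$, and the assessments are the graphical ones for the
subgraph induced on $K$.

\begin{theorem}\label{theo:subnet}
Consider a net structure with $\Omega=\X_G$ that satisfies S1, is carried by
a directed graph, and has the graphical assessments. This structure and those
of its sub-networks are universal. Fix local models, a closed set $K$ and
$z\in\X_{P(K)}$, and let $\D_G$ and $\D_{K\rfloor z}$ be the most
conservative joints of the net and the sub-network. If $g>0$ depends only on
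$X_{M(K)}$ and vanishes unless $X_{P(K)}=z$, then
\[
gf(X_K)\in\D_G\Leftrightarrow f\in\D_{K\rfloor z}
\quad\text{for all }f\in\Gam(\X_K).
\]
\end{theorem}

For a DAG, this is the marginalisation theorem of Ref.~\cite{debock2015}.

\subsection{Cycles and logical constraints together.}
If $\kappa>1$, then S1 is no longer necessary. Take
$\Omega=\{00,01,10\}$, and let each of the two nodes have the values of the
other as its contexts, with no further assessments. Then $\kappa=5/4$, and no
node splits $01$ and $10$. Yet the odds $p(10)/p(00)$ and $p(01)/p(00)$ of a
positive mass function can be prescribed freely, so there is no losing
family.

One might hope for a more elaborate criterion that covers such cases. Our
last result shows that no efficiently checkable one exists, unless
$\mathrm{P}=\exists\reals$. Here $\exists\reals\supseteq\mathrm{NP}$ is the
class of problems that reduce in polynomial time to the existential theory of
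the reals, and $\forall\reals$ is the class of their complements. A net
structure is given by listing its configurations, contexts and assessed
events.

\begin{theorem}\label{theo:hard}
Universality is decidable in polynomial time for net structures with
$\kappa\leq1$. For general net structures it is $\forall\reals$-complete, and
it remains so for those with $1<\kappa<1+\varepsilon$, for any fixed rational
$\varepsilon>0$.
\end{theorem}

\section{Conclusions}

Neither acyclicity nor logical independence is needed for a credal net under
epistemic irrelevance to have a most conservative joint. As long as one of
them is kept, a joint exists for all local models exactly when a counting
identity and two conditions on pairs of configurations hold. If neither is
kept, the question is as hard as deciding systems of real polynomial
inequalities. These statements concern all local models at once: a structure
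that is not universal may still have a joint for particular local models.

\begin{thebibliography}{99}

\bibitem{baumeler2021}
Baumeler, \"A., Tselentis, E.: Equivalence of grandfather and information
antinomy under intervention. Electronic Proceedings in Theoretical Computer
Science 340, 1--12 (2021)

\bibitem{baumeler2016}
Baumeler, \"A., Wolf, S.: Device-independent test of causal order and
relations to fixed-points. arXiv:1511.05444 (2015)

\bibitem{cozman2000}
Cozman, F.G.: Credal networks. Artificial Intelligence 120(2), 199--233
(2000)

\bibitem{cozman2025}
Cozman, F.G., Marinescu, R., Lee, J., Gray, A., Mau\'a, D.D.: Dealing with
cycles in graph-based probabilistic models: the case of Logical Credal
Networks. Proceedings of Machine Learning Research 290, 93--102 (2025)

\bibitem{debock2017}
De Bock, J.: Credal networks under epistemic irrelevance. arXiv:1701.08661
(2017)

\bibitem{debock2018}
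De Bock, J.: Independent natural extension for infinite spaces.
arXiv:1805.01139 (2018)

\bibitem{debock2012}
De Bock, J., De Cooman, G.: Credal nets under epistemic irrelevance.
arXiv:1208.1136 (2012)

\bibitem{debock2015}
De Bock, J., De Cooman, G.: Credal networks under epistemic irrelevance: the
sets of desirable gambles approach. International Journal of Approximate
Reasoning 56, 178--207 (2015)

\bibitem{cooman2011}
De Cooman, G., Miranda, E.: Independent natural extension for sets of
desirable gambles. In: Proceedings of ISIPTA'11, 169--178 (2011)

\bibitem{dourdent2025}
Dourdent, H., Simonov, K., Leitherer, A., Boghiu, E.-C., Kunjwal, R., Halder,
S., Augusiak, R., Ac\'in, A.: Paradox-free classical non-causality and
unambiguous non-locality without entanglement are equivalent.
arXiv:2512.23599 (2025)

\bibitem{dourdent2026}
Dourdent, H., Leitherer, A., Boghiu, E.-C., Simonov, K., Kunjwal, R.,
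Ac\'in, A.: What makes a causal loop consistent? arXiv:2609.39735 (2026)

\bibitem{heymann2021}
Heymann, B., De Lara, M., Chancelier, J.-P.: Causal inference theory with
information dependency models. arXiv:2108.03099 (2021)

\bibitem{kuhn1953}
Kuhn, H.W.: Extensive games and the problem of information. In: Contributions
to the Theory of Games II, 193--216. Princeton University Press (1953)

\bibitem{matousek2014}
Matou\v{s}ek, J.: Intersection graphs of segments and $\exists\reals$.
arXiv:1406.2636 (2014)

\bibitem{milch2005}
Milch, B., Marthi, B., Sontag, D., Russell, S., Ong, D.L., Kolobov, A.:
Approximate inference for infinite contingent Bayesian networks. In:
Proceedings of AISTATS (2005)

\bibitem{miranda2009}
Miranda, E., Zaffalon, M.: Coherence graphs. Artificial Intelligence 173(1),
104--144 (2009)

\bibitem{schaefer2017}
Schaefer, M., \v{S}tefankovi\v{c}, D.: Fixed points, Nash equilibria, and the
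existential theory of the reals. Theory of Computing Systems 60, 172--193
(2017)

\bibitem{tselentis2023}
Tselentis, E.-E., Baumeler, \"A.: Admissible causal structures and
correlations. arXiv:2210.12796 (2022)

\bibitem{walley2000}
Walley, P.: Towards a unified theory of imprecise probability. International
Journal of Approximate Reasoning 24, 125--148 (2000)

\bibitem{witsenhausen1971}
Witsenhausen, H.S.: On information structures, feedback and causality. SIAM
Journal on Control 9(2), 149--160 (1971)

\end{thebibliography}

\appendix
\section{Proofs of the results}\label{sec:app}

We need two lemmas. The first is a separation result from
Ref.~\cite[Lemma~2]{cooman2011}.

\begin{lemma}\label{lem:sep}
Let $\A\subseteq\Gam(\X)$ be finite. Then $0\notin\Nat(\A)$ if and only if
there is a positive mass function $p$ on $\X$ with $E_p(f)>0$ for all
$f\in\A$.
\end{lemma}

A \emph{strategy} $\lambda$ selects a value $\lambda(s,C)\in\X_{s\rfloor C}$
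for every $s\in G$ and $C\in\CC_s$. A configuration $x$ is a \emph{follower}
of $\lambda$ if $x_s=\lambda(s,C_s(x))$ for all $s$. For logically
independent variables, the equivalences in the second lemma are known; see
Refs.~\cite{baumeler2021,dourdent2025,dourdent2026}.

\begin{lemma}\label{lem:follow}
Condition S1 holds if and only if no strategy has two followers, and it
implies $\kappa\leq1$. If $\kappa\leq1$, then every strategy has a follower
if and only if $\kappa=1$ and S1 holds.
\end{lemma}

\begin{proof}
Being followed by $x$ fixes the entries $(s,C_s(x))$ of a strategy and no
others. The requirements imposed by $x$ and by $y$ conflict exactly when some
node splits $x$ and $y$, which gives the first equivalence. Also, $x$ follows
a fraction $\prod_s\lvert\X_{s\rfloor C_s(x)}\rvert^{-1}$ of all strategies,
so $\kappa$ is the average number of followers of a strategy. Hence S1
implies $\kappa\leq1$, with equality only if every strategy has a follower.
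Conversely, if every strategy has a follower and $\kappa\leq1$, then every
strategy has exactly one, so $\kappa=1$ and S1 holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
If $\Omega=\X_G$, then $\X_{s\rfloor C}=\X_s$ because $s\notin P(s)$, so
$\kappa=1$. If the graph is acyclic and $x\neq y$, consider the first node at
which they differ in a topological order. They agree on its parents, so it
splits them. Thus S1 holds, and $\kappa\leq1$ by Lemma~\ref{lem:follow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Given a losing family, take the local models
$\{f:E_{p_{s\rfloor C}}(f)>0\}$. The sum in Eq.~\eqref{eq:losing} then
belongs to $\posi(\Airr)$, so no set satisfies G1--G3.

Now assume that there is no losing family, and fix any local models. After
collecting terms, an element of $\Nat(\Airr)$ has the form
\[
h+\sum_{s\in G}\sum_{B\in\B_s}\ind{B}f_{s,B}(X_s),
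\]
where $h\geq0$, each $f_{s,B}$ is zero or belongs to the relevant local
model, and $h$ and the $f_{s,B}$ are not all zero. Suppose that this element
is non-positive. Then Eq.~\eqref{eq:losing} holds and some $f_{s,B}$ is
non-zero. For each $(s,C)$, apply Lemma~\ref{lem:sep} to the non-zero
$f_{s,B}$ with $B\subseteq C$, which form a finite subset of the coherent set
$\D_{s\rfloor C}$. This produces a losing family, a contradiction. So
$\Nat(\Airr)$ is coherent, whatever the local models.

Let $B\in\B_s$ with $B\subseteq C\in\CC_s$. By construction,
$\D_{s\rfloor C}\subseteq\marg_s(\Nat(\Airr)\rfloor B)$. Suppose that
$\ind{B}f(X_s)\in\Nat(\Airr)$ for some $f\notin\D_{s\rfloor C}$. Then
$f\neq0$. The set $\Nat(\D_{s\rfloor C}\cup\{-f\})$ is coherent: otherwise
$g-\mu f\leq0$ for some $\mu>0$ and $g\in\D_{s\rfloor C}\cup\{0\}$, which
would put $f$ in $\D_{s\rfloor C}$. Use this set as the local model for
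$(s,C)$. The corresponding global natural extension contains both
$\ind{B}f(X_s)$ and its negative, which contradicts the previous paragraph.
Hence G1 and G2 hold. Finally, G4 holds because every set that satisfies
G1--G3 includes $\Nat(\Airr)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
By Lemma~\ref{lem:follow}, every strategy $\lambda$ has a unique follower
$\sigma(\lambda)$. As in Kuhn's passage from behavioural to mixed
strategies~\cite{kuhn1953}, let $\Lambda$ be a random strategy whose entries
$\Lambda(s,C)$ are independent with mass functions $p_{s\rfloor C}$. The
probability that $x$ follows $\Lambda$ is the product in
Eq.~\eqref{eq:product}, so $p$ is the mass function of $\sigma(\Lambda)$.

Fix $s$, $C$ and $B$ as in the statement. Let $\lambda$ and $\lambda'$ differ
only in the entry $(s,C)$, and suppose that $x\coloneqq\sigma(\lambda)$ and
$y\coloneqq\sigma(\lambda')$ are distinct. By S1, some node splits them. Any
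such node $t$ satisfies
\[
\lambda(t,C_t(x))=x_t\neq y_t=\lambda'(t,C_t(x)),
\]
so $t=s$. By S2, $x\in B$ if and only if $y\in B$.

The event $\{\sigma(\Lambda)\in B\}$ is therefore determined by the entries
of $\Lambda$ other than $(s,C)$, and so it is independent of $\Lambda(s,C)$.
On this event $\sigma(\Lambda)_s=\Lambda(s,C)$, because $B\subseteq C$.
Eq.~\eqref{eq:factor} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Let $\delta\coloneqq1/(8\lvert G\rvert)$. For a strategy $\lambda$, define
\[
g_{t,C'}\coloneqq\ind{\{\lambda(t,C')\}}-1+\delta
\in\Gam(\X_{t\rfloor C'})
\quad\text{for }t\in G\text{ and }C'\in\CC_t.
\]
Each of these gambles takes a positive value, so $\Nat(\{g_{t,C'}\})$ is
coherent. Say that a configuration $z$ \emph{violates} $(t,C')$ if $z\in C'$
and $z_t\neq\lambda(t,C')$. Since $z$ lies in only one context of each node,
the sum of the gambles $\ind{C'}g_{t,C'}(X_t)$ over any set of pairs is at
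most $1/8$ at $z$. It is at most $-7/8$ if $z$ violates one of those pairs.

If $\kappa<1$, or if $\kappa=1$ and S1 fails, Lemma~\ref{lem:follow} provides
a strategy $\lambda$ without followers. Take the local models
$\Nat(\{g_{t,C'}\})$. The sum over all pairs belongs to $\posi(\Airr)$ and is
at most $-7/8$ everywhere.

In the remaining case, every strategy has exactly one follower and S2 fails.
So there are $s\in G$, $B\in\B_s$, $x\in B$ and $y\notin B$ such that $s$ is
the only node that splits $x$ and $y$. Let $C\coloneqq C_s(x)=C_s(y)$, which
includes $B$. The requirements that $x$ and $y$ impose on a strategy conflict
only at $(s,C)$. Hence there are strategies $\lambda$ and $\lambda'$ that
differ only in this entry and have followers $x$ and $y$, respectively. For
$(t,C')\neq(s,C)$, take the local model $\Nat(\{g_{t,C'}\})$ defined from
$\lambda$. For $(s,C)$, take $\Nat(\{f_1,f_2\})$, where
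\[
f_1\coloneqq3\ind{\{x_s\}}-1
\quad\text{and}\quad
f_2\coloneqq4\ind{\{y_s\}}-3\ind{\{x_s\}}.
\]
This set is coherent because $f_i(x_s)+f_i(y_s)=1$ for $i=1,2$. Let
$h\coloneqq\ind{C}f_1(X_s)+\ind{B}f_2(X_s)$. Then $h\leq3$ and
$h(x)=h(y)=-1$, and the gamble
\[
h^*\coloneqq h+4\sum_{(t,C')\neq(s,C)}\ind{C'}g_{t,C'}(X_t)
\]
belongs to $\posi(\Airr)$.

If $z$ violates a pair other than $(s,C)$, then $h^*(z)\leq3-7/2<0$. Suppose
that it violates none. Then $z\in C$, since otherwise it would be a follower
of $\lambda$ different from $x$. If $z_s=x_s$, then $z$ follows $\lambda$, so
$z=x$. If $z_s=y_s$, then $z$ follows $\lambda'$, so $z=y$. For any other
value, $f_1(z_s)=-1$ and $f_2(z_s)=0$. In all three cases $h(z)=-1$, and
therefore $h^*(z)\leq-1+1/2<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The two classes mentioned have $\kappa\leq1$ by
Proposition~\ref{prop:weight}. Assume that $\kappa=1$ and that S1 and S2
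hold, and suppose that there is a losing family. Its mass functions give a
positive $p$ in Eq.~\eqref{eq:product}. By Eq.~\eqref{eq:factor}, each term
in Eq.~\eqref{eq:losing} with $f_{s,B}\neq0$ has positive expectation under
$p$. There is at least one such term, which contradicts
Eq.~\eqref{eq:losing}. By Proposition~\ref{prop:transfer}, the structure is
universal and $\Nat(\Airr)$ satisfies G1--G4. Uniqueness follows from G4. All
other cases are covered by Proposition~\ref{prop:loss}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dag}]
Let $\Delta$ be the set of nodes at which two configurations differ. The
nodes that split them are the elements of $\Delta$ with no parent in
$\Delta$, and every element of $\Delta$ is preceded by such a node. So if $s$
is the only splitting node, then $\Delta\cap M(s)=\emptyset$. Hence every
event that depends only on $X_{M(s)}$ is a union of $s$-blocks. By
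Proposition~\ref{prop:weight}, S1 holds and $\kappa\leq1$.

(i) Assume the stated condition, and fix a strategy $\lambda$. Start from any
$x\in\Omega$ and visit the nodes in a topological order. At node $s$, replace
$x$ by a $y\in\Omega$ with $y_{M(s)}=x_{M(s)}$ and $y_s=\lambda(s,C_s(x))$.
All earlier nodes lie in $M(s)$, so this changes neither their values, nor
their contexts, nor the context of $s$. We end with a follower of $\lambda$.
Thus $\kappa=1$ by Lemma~\ref{lem:follow}, and Theorem~\ref{theo:main}
applies. If the condition fails for $s$, $x$ and $a$, let
$B\coloneqq\{X_{M(s)}=x_{M(s)}\}$. Then $\ind{B}\ind{\{a\}}(X_s)=0$ belongs
to $\Airr$, so no set satisfies G1--G3.

(ii) Here $\kappa=1$. By Theorem~\ref{theo:main}, it suffices to show that
each event $\{X_{M(s)}=x_{M(s)}\}$ is a single $s$-block. Changing one
coordinate at a time, we need only connect configurations $x$ and $y$ that
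differ at a single node $t$ with $s\sqsubseteq t$. If $t=s$, then only $s$
splits them. Otherwise, take a directed path $s=t_0,\dots,t_k=t$, and let $z$
differ from $x$ exactly at $t_0,\dots,t_{k-1}$. Then $s$ is the only node
that splits $x$ and $z$, and the only node that splits $z$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:subnet}]
Call $L\subseteq G$ \emph{ancestral} if it contains the parents of all its
nodes. The sets $M(s)$ and $M(K)$ are ancestral. We begin with three facts
about any structure on $\X_G$ that is carried by a directed graph and
satisfies S1.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If we fix the values of some variables, the sections of the contexts
give a structure on the remaining ones that has weight one and satisfies S1.
Indeed, a node whose value is fixed splits nothing.
\item If $L$ is ancestral and $x_L\neq y_L$, then a node of $L$ splits $x$
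and $y$. To see this, apply S1 to $x$ and $(y_L,x_{G\setminus L})$, and note
that the contexts of nodes in $L$ depend only on $X_L$.
\item If $L$ is ancestral, the marginal of Eq.~\eqref{eq:product} on $\X_L$
is the product of the factors with $s\in L$. Indeed, these factors depend
only on $x_L$, and the product of the others sums to one over
$x_{G\setminus L}$, by (a) and Proposition~\ref{prop:product} with only the
contexts assessed.
\end{enumerate}
By (b) with $L=M(s)$, the graphical assessments satisfy S2. Together with (a)
and Theorem~\ref{theo:main}, this proves the claims about universality. Since
$K$ is closed, the non-descendants of $s\in K$ in the induced subgraph form
the set $M(s)\cap K$.

The gamble $g$ is a positive linear combination of indicators of non-empty
events $A\subseteq\{X_{P(K)}=z\}$ that depend only on $X_{M(K)}$. If
$C^z\cap H$ is a graphical assessment for $s$ in the sub-network, then its
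intersection with $A$ is $C\cap(A\cap H)$, a graphical assessment for $s$ in
the full net. Also, $f>0$ implies $gf(X_K)>0$. Hence $f\in\D_{K\rfloor z}$
implies $gf(X_K)\in\D_G$.

Conversely, let $gf(X_K)\in\D_G$. Then $f\neq0$ and
\begin{equation}\label{eq:dominate}
gf(X_K)\geq\sum_i\ind{B_i}f_i(X_{s_i}),
\end{equation}
where the right hand side is a finite, possibly empty, sum of elements of
$\Airr$. By Lemma~\ref{lem:sep}, there are positive mass functions
$p_{s\rfloor C}$ that give positive expectation to every $f_i$ with $s_i=s$
and $B_i\subseteq C$. We will turn Eq.~\eqref{eq:dominate} into an inequality
on $\X_K$ by means of a monotone linear map.

For $s\in K$, let
\[
F_s\coloneqq\{x\in\X_G:x_t=z_t\text{ for all }t\in P(K)
\text{ with }t\sqsubseteq s\},
\]
and let $F_s\coloneqq\emptyset$ for $s\notin K$. The event $F_s$ depends only
on $X_{M(s)}$. Refine each context $C$ of $s$ into $C\cap F_s$ and
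$C\setminus F_s$, discarding empty sets. The refined contexts are carried by
the graph with an added edge $t\to s$ for all $t\in P(K)$ and $s\in K$ with
$t\sqsubseteq s$. This graph has the same relation $\sqsubseteq$, and hence
the same ancestral sets.

The refined contexts satisfy S1. Indeed, let $\Delta\neq\emptyset$ be the set
of nodes at which $x$ and $y$ differ. Choose $t_0\in\Delta$ minimal, in the
sense that $t\in\Delta$ and $t\sqsubseteq t_0$ imply $t_0\sqsubseteq t$. By
(b), applied to $\{t:t\sqsubseteq t_0\}$, some $s\sqsubseteq t_0$ splits $x$
and $y$ for the original contexts. This $s$ is also minimal in $\Delta$, so
no $t\in M(s)$ with $t\sqsubseteq s$ belongs to $\Delta$. Therefore
$x\in F_s$ if and only if $y\in F_s$, and $s$ still splits $x$ and $y$ after
the refinement. So (a)--(c) and Proposition~\ref{prop:product} apply to the
refined structure with its graphical assessments.

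For $u\in\X_K$, let $q_u$ be the product in Eq.~\eqref{eq:product} for the
refined structure, where node $s$ uses the point mass at $u_s$ in the
contexts $C\cap F_s$, and $p_{s\rfloor C}$ in the contexts $C\setminus F_s$.
Define the monotone linear map $T\colon\Gam(\X_G)\to\Gam(\X_K)$ by
$(Th)(u)\coloneqq E_{q_u}(h)$.

If $g(x)q_u(x)>0$, then $x\in F_s$ for all $s\in K$, so $x_K=u$. Since $M(K)$
is ancestral and disjoint from $K$, (c) shows that $c\coloneqq E_{q_u}(g)$ is
positive and does not depend on $u$. Hence $T(gf(X_K))=cf$.

Now consider a term of Eq.~\eqref{eq:dominate}. Write $s=s_i$ and
$B_i=C\cap H$, where $H$ depends only on $X_{M(s)}$. By
Eq.~\eqref{eq:factor},
\[
E_{q_u}\bigl(\ind{B_i\setminus F_s}f_i(X_s)\bigr)
=q_u(B_i\setminus F_s)E_{p_{s\rfloor C}}(f_i)\geq0.
\]
For $s\notin K$, this shows that $T$ maps the term to a non-negative gamble.
For $s\in K$, consider any $x\in F_s$ with $q_u(x)>0$. Then $x_s=u_s$. For
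$t\in P(s)\cap K$ we have $F_s\subseteq F_t$, so $x_t=u_t$. For
$t\in P(s)\setminus K$ we have $x_t=z_t$. Thus $x\in C$ if and only if
$u\in C^z$, and
\[
E_{q_u}\bigl(\ind{B_i\cap F_s}f_i(X_s)\bigr)
=q_u(H\cap F_s)\,\ind{C^z}(u)\,f_i(u_s).
\]
By (c) with $L=M(s)$, the non-negative number $q_u(H\cap F_s)$ depends only
on $u_{M(s)\cap K}$. As a function of $u$, the right hand side is therefore a
non-negative linear combination of generators of $\D_{K\rfloor z}$.

Applying $T$ to Eq.~\eqref{eq:dominate}, we find that $cf$ dominates an
element of $\D_{K\rfloor z}\cup\{0\}$. Since $f\neq0$, it follows that
$f\in\D_{K\rfloor z}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hard}]
We can compute $\kappa$ and check S1 and S2 in polynomial time, so the first
claim follows from Theorem~\ref{theo:main}. The existence of a losing family
is an existential sentence over the reals of polynomial length. By
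Proposition~\ref{prop:transfer}, universality is therefore in
$\forall\reals$.

For hardness we use the following $\exists\reals$-complete problem; see
Ref.~\cite[Section~3]{matousek2014} and Ref.~\cite{schaefer2017}. Given
polynomials $Q_1,\dots,Q_m$ with integer coefficients, written as sums of
monomials with exponents in unary, is there a real point at which they are
all negative? We may assume that no $Q_j$ is the zero polynomial, since that
can be replaced by the constant $1$. We construct a net structure that is
universal if and only if there is no such point.

\emph{Programs.}
Write each variable as a difference of two positive ones, and regard the
$Q_j$ as non-zero polynomials in the resulting positive variables
$r_1,\dots,r_n$. Represent a number by a pair $(\alpha,\beta)$ of positive
numbers whose difference it is, starting from $(2,1)$ for the constant $1$.
Addition acts componentwise, and negation swaps the components.
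Multiplication by $r_k-r_l$ maps $(\alpha,\beta)$ to
$(r_k\alpha+r_l\beta,\,r_l\alpha+r_k\beta)$. Integer coefficients are handled
by repeated doubling and addition.

For each $j$, this gives a separate straight-line program of polynomial
length. Its first register holds $1$. Every later register is a copy of an
earlier one, the sum of two distinct earlier ones, or an earlier one
multiplied by some $r_l$. Two distinct registers $v_j^+$ and $v_j^-$ hold
positive values $Q_j^+(r)$ and $Q_j^-(r)$ with $Q_j=Q_j^+-Q_j^-$.

\emph{Links.}
Introduce one more positive parameter $r_0$. Take a point for every register,
and an extra point $d$. We add auxiliary points, each of which has a type
$l\in\{0,\dots,n\}$. A \emph{link of type $l$} is a pair $(w,V)$, where $w$
is a point of type $l$ and $V$ is a non-empty set of points, none of which
has type $l$. It stands for the equation $p(w)=r_lp(V)$ between positive
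masses. To \emph{equate} two sets $U$ and $V$, we add a new point $w$ of type
$0$ and the links $(w,U)$ and $(w,V)$.

For a copy or sum register $v$, equate $\{v\}$ with the set of its operands.
For a register $v=r_lv'$, add a new point $w$ of type $l$ and the link
$(w,\{v'\})$, and equate $\{v\}$ with $\{w\}$. Finally, equate
$\{v_1^+,\dots,v_m^+\}$ with $\{v_1^-,\dots,v_m^-,d\}$. Let $R$ be the set of
all points introduced so far.

If the first register of program $j$ has mass $\mu_j$, the equations give
each register of that program $\mu_j$ times its value. The final two links
then require $p(d)=\sum_j\mu_jQ_j(r)$. Hence the link equations have a
positive solution whenever some $Q_j(r)>0$.

\emph{The net structure.}
Let $\Omega$ consist of $R$, of two new points $a_l$ and $b_l$ for each
$l\in\{0,\dots,n\}$, and of $k$ new points $e_1,\dots,e_k$. The nodes are as
follows.
\begin{itemize}[leftmargin=*]
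\item For each $l\in\{0,\dots,n\}$, the variable $X_l$ equals $1$ at $a_l$
and at the points of type $l$, and $0$ elsewhere. Its contexts are
$R_l\coloneqq R\cup\{a_l,b_l\}$ and $\Omega\setminus R_l$. Its other assessed
events are the sets $\{w\}\cup V$ for the links $(w,V)$ of type $l$.
\item The variable $X_\rho$ equals $i$ at $e_i$ and $0$ elsewhere. Its only
context and assessed event is $\Omega$.
\item The variables $X_\tau$ and $X_{\tau'}$ both take the point itself as
their value. Their contexts and assessed events are the singletons.
\end{itemize}
The last two variables identify $\Omega$ with a subset of $\X_G$. They also
ensure that the structure is carried by a directed graph: make $\tau$ a
parent of every other node, and $\tau'$ a parent of $\tau$. The only contexts
with more than one possible value are $R_l$ for node $l$ and $\Omega$ for
node $\rho$. Therefore
\[
\kappa=\frac{k+(n+1)+2^{-n-1}\lvert R\rvert}{k+1},
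\]
which lies strictly between $1$ and $1+\varepsilon$ for
$k\coloneqq\lceil(n+\lvert R\rvert)/\varepsilon\rceil$. The construction
takes polynomial time.

\emph{If the $Q_j$ are nowhere all negative, the structure is universal.}
Suppose that there is a losing family, and let
$r_l\coloneqq p_{l\rfloor R_l}(1)/p_{l\rfloor R_l}(0)$. The conditions on the
mass functions of a losing family are strict inequalities, so after a small
perturbation we may assume that no $Q_j(r)$ is zero. Then some $Q_j(r)>0$,
and the link equations have a positive solution on $R$. For each $l$, choose
positive masses for $a_l$ and $b_l$ such that the odds of $X_l=1$ within
$R_l$ equal $r_l$. Rescale all these masses so that they sum to
$p_{\rho\rfloor\Omega}(0)$, and give $e_i$ the mass
$p_{\rho\rfloor\Omega}(i)$. We obtain a positive mass function on $\Omega$
that satisfies Eq.~\eqref{eq:factor} for all assessed events. It gives the
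sum in Eq.~\eqref{eq:losing} positive expectation, a contradiction. By
Proposition~\ref{prop:transfer}, the structure is universal.

\emph{If all $Q_j(r)<0$ for some $r$, the structure is not universal.}
Let $r_0\coloneqq1$, take the local models
$\D_{l\rfloor R_l}\coloneqq\{f:r_lf(1)+f(0)>0\}$, and choose the others
arbitrarily. Suppose that some $\D_G$ satisfies G1--G3, and let $\gamma>1$.
The gambles $\gamma\ind{\{1\}}-r_l\ind{\{0\}}$ and
$\gamma r_l\ind{\{0\}}-\ind{\{1\}}$ belong to $\D_{l\rfloor R_l}$. So for
every link $(w,V)$ of type $l$, the set $\D_G$ contains
$\gamma\ind{\{w\}}-r_l\ind{V}$ and $\gamma r_l\ind{V}-\ind{\{w\}}$. Applying
Lemma~\ref{lem:sep} to these finitely many gambles, we get a positive mass
function $p$ on $\Omega$ with
\[
\gamma^{-1}r_lp(V)<p(w)<\gamma r_lp(V)
\quad\text{for every link $(w,V)$ of type $l$.}
\]
Let $\mu_j$ be the mass of the first register of program $j$, and let $N$
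bound the lengths of the programs. Each step uses at most three links and
involves only sums and products of positive numbers. By induction along the
programs,
\[
p(v_j^+)\leq\gamma^{3N}\mu_jQ_j^+(r)
\quad\text{and}\quad
p(v_j^-)\geq\gamma^{-3N}\mu_jQ_j^-(r).
\]
The final two links give $\sum_jp(v_j^-)<\gamma^2\sum_jp(v_j^+)$, and so
\[
\sum_j\mu_jQ_j^-(r)<\gamma^{6N+2}\sum_j\mu_jQ_j^+(r).
\]
But $Q_j^+(r)<Q_j^-(r)$ for every $j$, so we can choose $\gamma>1$ with
$\gamma^{6N+2}Q_j^+(r)<Q_j^-(r)$ for all $j$. This contradiction completes
the proof.
\end{proof}

\end{document}
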